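# Approximate Tracking by Arbitrarily Small Dirichlet Controls and Nonexistence of Optimal Controls for the Cubic Wave Equation in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet control on the whole boundary is studied for $y_{tt}-\Delta y\pm|y|^{p-1}y=F$, with $p>2$ in two space dimensions and $2<p\le3$ in three. The domain is bounded and either of class $C^2$ or a convex polytope. We consider trajectories generated by a distributed control supported in the domain of influence of the boundary. Each of them is shown to be a limit in $C([0,T];L^2)$ of trajectories generated by smooth boundary controls that tend to zero in the maximum norm. Hence, if the uncontrolled solution exists up to the final time, any target can be tracked approximately in the domain of influence, under arbitrarily tight box constraints around zero. This fails for $1\le p\le2$ and in one space dimension. As a consequence, there are smooth data for which the tracking problem with a Tikhonov term and box constraints has no solution, even among weak solutions of the state equation. For the same data, regularization by strong damping leads to a limit that violates the state equation. The proof uses high-frequency waves arranged according to a critical branching process.

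**Key words.** semilinear wave equation, Dirichlet boundary control, control constraints, nonexistence of optimal controls, geometric optics, branching processes

**AMS subject classifications.** 49J20, 35L71, 93B05, 60J80

## 1. Introduction

This paper concerns Dirichlet boundary control of semilinear wave equations under pointwise bounds on the control. The model problem is

$$\text{Minimize}\quad J(y,u)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(\Sigma)}^2\quad\text{subject to (1.2) and}\quad u_a\le u\le u_b,\tag{1.1}$$

with $y_d\in L^2(Q)$, $\alpha>0$ and constants $u_a<0<u_b$. Here $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$, and the bounded domain $\Omega\subset\mathbb R^n$ is of class $C^2$ or a convex polytope. The state equation is

$$\begin{aligned}&y_{tt}-\Delta y+f(y)=F\ \text{ in }Q,\\&y(0)=y_0,\quad y_t(0)=y_1\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Sigma,\end{aligned}\tag{1.2}$$

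with $F\in L^2(Q)$, $y_0\in H^1_0(\Omega)$, $y_1\in L^2(\Omega)$ and $f(y)=\lambda|y|^{p-1}y$, $\lambda=\pm1$. Unless stated otherwise we assume

$$n=2,\quad 2<p<\infty,\qquad\text{or}\qquad n=3,\quad 2<p\le3.\tag{1.3}$$

This includes the cubic equation in both dimensions.

For $f=0$, problem (1.1) was analyzed by Kröner, Kunisch and Vexler [12]. They proved superlinear convergence of semismooth Newton methods for distributed and Neumann control, and showed that the smoothing property behind this proof is missing for Dirichlet control. They recovered it by adding strong damping, which they also suggested as a regularization. In our setting the damped equation is

$$y_{tt}-\Delta y-\rho\Delta y_t+f(y)=F,\qquad\rho>0.\tag{1.4}$$

In the linear case the lack of smoothing affects the analysis of the algorithm, but the control problem is well posed. We show that under (1.3) it changes the control problem itself. Let

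$$D=\{(t,x)\in(0,T]\times\Omega:\ t>\operatorname{dist}(x,\partial\Omega)\}$$

be the domain of influence of the boundary. Our main result, Theorem 5.1, is that *the effect of any distributed control supported in $D$ can be reproduced, to any accuracy in $C([0,T];L^2(\Omega))$, by a smooth boundary control of arbitrarily small amplitude.*

Suppose that the uncontrolled solution $y^0$ exists on $[0,T]$, as it always does for $\lambda=1$. Then finite speed of propagation is the only obstruction to approximate tracking, and

$$\inf J=\tfrac12\|y^0-y_d\|^2_{L^2(Q\setminus D)},$$

whatever the values of $\alpha$, $u_a$ and $u_b$. The infimum is taken over smooth controls vanishing near $t=0$. In this class there is not even a local minimizer, unless $y_d=y^0$ in $D$. If $y_d=y^0$ outside $D$ and $y_d$ does not solve the differential equation, then admitting weak solutions does not restore existence, and minimizers for (1.4) converge as $\rho\to0$ to a pair that violates (1.2). The conditions $p>2$ and $n\ge2$ are both necessary for the main result.

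The proof rests on almost exact solutions $v$ of the linear wave equation which are uniformly small on $\Sigma$ and small in $L^2(Q)$, while the local mean of $f(v)$ is of order one. They are sums of nearly parallel waves indexed by a binary tree. Where the rays enter or leave $\Omega$, only one branch of the tree is present at each point. In between, the branches overlap like the generations of a critical Galton–Watson process. Rare large overlaps then produce the force.

For the linear Dirichlet problem we refer to [15, 16], and for its optimal control to [12, 18]. Existence of optimal distributed controls for the energy-critical equation is proved in [13]. Optimal Dirichlet controls for one-dimensional semilinear equations are computed in [8]. The controllability results for semilinear waves in [5, 10, 20] concern the state at the final time. The use of oscillating controls to generate new forces through a nonlinearity is familiar from Agrachev and Sarychev [1]. It yields tracking in a time-averaged norm for the Navier–Stokes system, with large distributed controls [19]. Nonlinear interaction of waves serves as an artificial source in inverse problems [14], and causes ill-posedness in Sobolev spaces of low order [4]. Our construction combines weakly nonlinear geometric optics [9] with three ideas from harmonic analysis: Fefferman's overlapping wave packets [6], percolation on trees for Kakeya sets [3], and Karagulyan's choice of directions according to the signs of earlier oscillations [11]. We know of no earlier result on tracking arbitrary interior trajectories of a wave equation by boundary controls, with or without bounds.

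Section 2 analyzes the branching model, and Section 3 provides a stability result for the state equation. In Section 4 the model is realized by waves. Section 5 contains the main theorem, and Section 6 its consequences for (1.1) and (1.4).

## 2. A branching model

Here we construct the function that will describe the values of the waves. Only $p>2$ is used. The parameter $s$ will be the relative position along a ray, with $s=0$ and $s=1$ on the boundary.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\chi_0,\chi_1$ be the indicator functions of $[0,\frac12)$ and $[\frac12,1)$ on $\mathbb T$. Fix $b\in C_c^\infty(0,\frac12)$ with $|b'|\le1$, extended by zero to $\mathbb R$. Define $h\in C^\infty(\mathbb T)$ by

$$h=b'\ \text{ on }[0,\tfrac12],\qquad h(\cdot+\tfrac12)=-h.$$

Fix also $\beta\in C_c^\infty(-2,2)$ with $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. For an integer $N\ge3$ set

$$\kappa=\frac1{\ln N},\qquad R=\sqrt N\ln N,\qquad a_N=(\kappa N^{p-1})^{-1/p}.$$

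Let $\mathcal T$ be the set of words $\nu=(\nu_1,\dots,\nu_j)\in\{0,1\}^j$ of length $|\nu|=j\le N$, including the empty word. We write $\nu|i$ for the initial segment of length $i$. For $\theta=(\theta_\nu)\in\mathbb T^{\mathcal T}$ and $s\in\mathbb R$ put

$$\vartheta^\nu_i=\theta_{\nu|i}-\nu_{i+1}s\quad(0\le i<|\nu|),\qquad S^\nu_i=\sum_{l<i}h(\vartheta^\nu_l)\quad(0\le i\le|\nu|),$$

$$e_\nu=\prod_{i<|\nu|}\chi_{\nu_{i+1}}(\vartheta_i^\nu),\qquad c_\nu=\prod_{i\le|\nu|}\beta(S_i^\nu/R).$$

The model is $X_N(s,\theta)=a_N(P+\kappa M)$, where

$$P=\sqrt N\sum_{|\nu|=N}e_\nu\cos(2\pi\theta_\nu),\qquad M=\sum_{|\nu|<N}e_\nu c_\nu h(\theta_\nu).\tag{2.1}$$

We also need a smooth version. For $0<\eta<\frac18$ choose $\chi_0^\eta\in C_c^\infty(\eta,\frac12-\eta)$ with values in $[0,1]$ and equal to $1$ on $[2\eta,\frac12-2\eta]$. Set $\chi_1^\eta=\chi_0^\eta(\cdot-\frac12)$. Replacing $\chi_i$ by $\chi_i^\eta$ defines $X_N^\eta$. For fixed $N$ these functions are bounded uniformly in $\eta$, and

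$$X_N^\eta(s',\theta)\to X_N(s,\theta)\quad\text{as }(\eta,s')\to(0,s),\quad\text{for every }s\text{ and almost every }\theta.\tag{2.2}$$

We regard the $\theta_\nu$ as independent uniformly distributed random variables, with expectation $\mathbb E$ and probability $\mathbb P$. For $s\in[0,1]$ we write $\sigma=\min(s,1-s)$.

**Theorem 2.1.** *Let $p>2$.*

*(a) If $N\eta\|h'\|_\infty\le1$ and $\operatorname{dist}(s,\mathbb Z)\le\eta$, then for all $\theta$*

$$|X_N^\eta(s,\theta)|\le\varepsilon_N:=5(\ln N)^{1/p}N^{1/p-1/2}.$$

*In particular, this bound tends to zero as $N\to\infty$.*

*(b) For $0<r<p$ we have $\sup_{s\in[0,1]}\mathbb E|X_N(s,\cdot)|^r\to0$ as $N\to\infty$.*

*(c) The functions $s\mapsto\mathbb Ef(X_N(s,\cdot))$ are uniformly bounded on $[0,1]$ and converge pointwise to*

$$G(s)=c\,\sigma^{(p-3)/2}\big(b(s)-b(s-\tfrac12)\big),\qquad G(0)=G(1)=0,\tag{2.3}$$

*where $c\ne0$ depends only on $p$ and $\lambda$.*

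We prepare the proof with two lemmas. Fix $s\in[0,1]$ and let $Z_j=\sum_{|\nu|=j}e_\nu$. We have

$$e_{\nu0}+e_{\nu1}=e_\nu\, m(\theta_\nu),\qquad m=\chi_0+\chi_1(\cdot-s),\qquad m(\cdot+\tfrac12)=2-m.$$

The set $\{m=2\}$ equals $[0,s)$ for $s\le\frac12$ and $[s-\frac12,\frac12)$ for $s\ge\frac12$. Thus $(Z_j)$ is a Galton–Watson process with $Z_0=1$, in which an individual has $0,1,2$ children with probabilities $\sigma,1-2\sigma,\sigma$. Moreover,

$$H(s):=\int_{\{m=2\}}h=b(s)-b(s-\tfrac12).$$

Let $M_0$ be the sum $M$ with all factors $c_\nu$ replaced by $1$.

**Lemma 2.2.** *With constants independent of $N$ and $s$,*

$$\mathbb EZ_j^r\le C_rN^{r-1}\quad(r\ge1,\ j\le N),\qquad\mathbb E|P|^r+\mathbb E|M|^r\le C_rN^{r-1}\quad(r\ge2),\tag{2.4}$$

$$\mathbb E|M-M_0|^2\le2N^2e^{-(\ln N)^2/2}.\tag{2.5}$$

*Proof.* Given $Z_j=i$, the increment $Z_{j+1}-i$ is a sum of $i$ independent centered variables bounded by $1$. Its $l$th absolute moment is at most $C_li^{l/2}$. For integers $r\ge2$ the binomial formula therefore gives

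$$\mathbb EZ_{j+1}^r\le\mathbb EZ_j^r+C_r\mathbb EZ_j^{r-1}.$$

Since $\mathbb EZ_j=1$, the first estimate follows for integers $r$ by induction, and for other $r$ by Hölder's inequality.

Order the words by nondecreasing length. The factors $e_\nu,c_\nu$ depend only on earlier variables, so the sums in (2.1) are sums of martingale differences. By Burkholder's inequality [7, Theorem 2.10], the $L^r$ norm of such a sum is at most a constant times that of its square function. Hence

$$\mathbb E|P|^r\le C_rN^{r/2}\,\mathbb EZ_N^{r/2},\qquad\mathbb E|M|^r\le C_r\mathbb E\Big(\sum_{j<N}Z_j\Big)^{r/2}\le C_rN^{r/2}\max_{j<N}\mathbb EZ_j^{r/2},$$

which proves (2.4).

By orthogonality, $\mathbb E|M-M_0|^2\le\sum_{|\nu|<N}\mathbb E[e_\nu(1-c_\nu)^2]$. For each fixed $\nu$ the variables $\vartheta_i^\nu$ are independent and uniform. Since $\chi_0+\chi_1=1$, the sum over all words of one length is at most $\mathbb P(\max_{i\le N}|S_i|>R)$. Here $S_i$ is a random walk with steps distributed as $h$. Hoeffding's inequality $\mathbb P(|S_i|>R)\le2e^{-R^2/(2N)}$ gives (2.5). $\square$

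**Lemma 2.3.** *There is $c=c(p,\lambda)\neq0$ such that $N^{1-p}\,\mathbb E[f'(P)M_0]\to G(s)$ for every $s\in[0,1]$.*

*Proof.* Let $\psi(i)$ be the absolute moment of order $p-1$ of a sum of $i$ independent copies of $\cos(2\pi\theta_\emptyset)$. Then $\psi(0)=0$. The central limit theorem and the bounds on higher moments give $\psi(i)\sim c_0i^{(p-1)/2}$ with $c_0>0$. Integration over the variables with $|\nu|=N$ yields

$$\mathbb E[f'(P)M_0]=\lambda pN^{(p-1)/2}\,\mathbb E[\psi(Z_N)M_0].$$

If $\sigma=0$, then $Z_N=1$ and this expression vanishes. Let $\sigma>0$. The symmetries of $h$ and $m$ under the shift by $\frac12$ imply

$$\mathbb E[h(\theta_\nu)\mid m(\theta_\nu)]=\frac{H(s)}\sigma\,(m(\theta_\nu)-1).$$

The subtrees rooted at $\nu0$ and $\nu1$ are independent and identically distributed, and they are independent of all other variables. Therefore $\mathbb E[e_\nu\psi(Z_N)\mid\theta_\nu]$ depends on $\theta_\nu$ only through $m(\theta_\nu)$. Using $\sum_{|\nu|<N}e_\nu(m(\theta_\nu)-1)=Z_N-1$, we obtain

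$$\mathbb E[\psi(Z_N)M_0]=\frac{H(s)}\sigma\,\mathbb E[\psi(Z_N)(Z_N-1)].$$

The offspring distribution has mean $1$ and variance $2\sigma$. By the theorems of Kolmogorov and Yaglom [2, Section I.9], $\sigma N\,\mathbb P(Z_N>0)\to1$, and the law of $Z_N/(\sigma N)$ conditioned on $Z_N>0$ tends to the exponential law with mean $1$. By (2.4), each moment of these conditional laws is bounded in $N$. Hence

$$\mathbb E[\psi(Z_N)(Z_N-1)]\sim c_0\,\Gamma\big(\tfrac{p+3}2\big)(\sigma N)^{(p-1)/2}.$$

The claim follows with $c=\lambda pc_0\Gamma(\frac{p+3}2)$. $\square$

*Proof of Theorem 2.1.* (a) In this part all quantities are formed with $\chi_i^\eta$. The assumption on $s$ gives $\chi_0^\eta\,\chi_1^\eta(\cdot-s)=0$. Thus the words with nonzero $e$-factor are the initial segments of a single word $\nu$. In particular $|P|\le\sqrt N$.

Let $j=\min(|\nu|,N-1)$, let $q_i=e_{\nu|i}c_{\nu|i}$ for $i\le j$, and put $q_{j+1}=0$. Then $1=q_0\ge q_1\ge\dots\ge q_{j+1}$, and summation by parts gives

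$$M=\sum_{i\le j}(q_i-q_{i+1})\sum_{l\le i}h(\theta_{\nu|l}).$$

If $q_i\ne0$, then $|S_i^\nu|\le2R$, so the inner sum has modulus at most $2R+N\eta\|h'\|_\infty+1$. Hence $\kappa|M|\le\kappa(2R+2)\le4\sqrt N$, and $|X_N^\eta|\le5a_N\sqrt N=\varepsilon_N$.

(b) For $2\le r<p$, estimate (2.4) gives $\mathbb E|X_N|^r\le C(\ln N)^{r/p}N^{r/p-1}\to0$. Smaller $r$ follow from Hölder's inequality.

(c) The law of $P$ is symmetric, so $\mathbb Ef(P)=0$. Taylor's formula gives

$$|f(P+\kappa M)-f(P)-\kappa f'(P)M|\le C\kappa^2(|P|+|M|)^p.$$

By homogeneity of $f$ and (2.4),

$$\mathbb Ef(X_N)=N^{1-p}\,\mathbb E[f'(P)M]+O(\kappa)$$

uniformly in $s$. The right-hand side is bounded, by Hölder's inequality and (2.4). Since $\mathbb E|f'(P)|^2\le CN^{2p-3}$, estimate (2.5) allows us to replace $M$ by $M_0$ with an error tending to zero. Lemma 2.3 concludes the proof. $\square$

## 3. On the state equation

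We write $z=(t,x)$ and $\Box=\partial_t^2-\Delta$, and use the spaces

$$W=C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega)),$$

$$Y=C([0,T];L^2(\Omega))\cap C^1([0,T];H^{-1}(\Omega)).$$

Let $V$ consist of those restrictions of $C^\infty(\mathbb R^{1+n})$ functions to $\overline Q$ which vanish for $t$ near $0$. The space of *smooth controls* is $U=\{v|_\Sigma:v\in V\}$. The regularity theory for the linear Dirichlet problem, see [15] and [12, Theorem 3.3], gives

$$\|v\|_Y\le C\big(\|v\|_{L^2(\Sigma)}+\|\Box v\|_{L^2(Q)}\big)\qquad(v\in V).\tag{3.1}$$

A *state* for $u\in U$ is a solution $y\in V+W$ of (1.2) on all of $[0,T]$. If we write $y=v+w$, then $w$ solves a problem of the form

$$\Box w-\rho\Delta w_t+f(w)+d(z,w)=\tilde F,\qquad w(0)=y_0,\quad w_t(0)=y_1,\quad w|_\Sigma=0,\tag{3.2}$$

with $\rho=0$, $d(z,\xi)=f(v(z)+\xi)-f(\xi)$ and $\tilde F=F-\Box v$. We allow $\rho\ge0$ in order to cover (1.4).

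**Definition 3.1.** *The class $\mathcal N_K$ consists of the Carathéodory functions $d:Q\times\mathbb R\to\mathbb R$ with*

$$|d(z,0)|\le K,\qquad|d(z,\xi)-d(z,\xi')|\le K(1+|\xi|+|\xi'|)^{p-2}|\xi-\xi'|.$$

The inequality

$$|f'(a+\xi)-f'(\xi)|\le C|a|(|a|+|\xi|)^{p-2}\tag{3.3}$$

shows that $f(v+\xi)-f(\xi)$ belongs to $\mathcal N_K$, with $K$ depending only on $p$ and $\|v\|_\infty$.

We recall some standard consequences of the energy method. The linear part of (3.2) generates a contraction semigroup on $H^1_0(\Omega)\times L^2(\Omega)$. By (1.3) we have $H^1_0(\Omega)\hookrightarrow L^{2p}(\Omega)$, so the nonlinear part is Lipschitz continuous on bounded sets from $H^1_0(\Omega)$ to $L^2(\Omega)$. Hence (3.2) has a unique local solution, which continues as long as its energy norm stays bounded. In particular, states are unique. For $\lambda=1$ and $u=0$ the state exists. The energy estimate on backward light cones shows that

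$$\text{any two states with the same }F,y_0,y_1\text{ coincide in }Q\setminus D.\tag{3.4}$$

**Lemma 3.2.** *Let $d_k,d\in\mathcal N_K$ with $d_k(\cdot,\xi)\rightharpoonup d(\cdot,\xi)$ weakly-$*$ in $L^\infty(Q)$ for every $\xi\in\mathbb R$. Let $\tilde F_k\to\tilde F$ in $L^2(Q)$ and $0\le\rho_k\to0$. Suppose that (3.2) with $(0,d,\tilde F)$ has a solution $w\in W$. Then, for large $k$, problem (3.2) with $(\rho_k,d_k,\tilde F_k)$ has a solution $w_k\in W$, and $w_k\to w$ in $Y$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with these properties. Let $q=\max(p+1,2p-2)$. The embedding $H^1_0(\Omega)\hookrightarrow L^q(\Omega)$ is compact. The superposition operators of $d_k$ and $d$ are uniformly Lipschitz continuous on bounded sets from $L^q$ to $L^2$. Approximation by simple functions therefore shows that

$$d_k(\cdot,\tilde w_k)\rightharpoonup d(\cdot,\tilde w)\ \text{ in }L^2(Q)\quad\text{whenever }\tilde w_k\to\tilde w\text{ in }L^q(Q).\tag{3.5}$$

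Let $K_1=1+\max_t\|w(t)\|_{L^q}$. Let $T_k$ be the supremum of all $t\le T$ such that $w_k$ exists on $[0,t]$ and satisfies $\|w_k\|_{L^q(\Omega)}\le K_1$ there. With norms and inner product of $L^2(\Omega)$,

$$\frac{d}{dt}\Big(\frac12\|\partial_tw_k\|^2+\frac12\|\nabla w_k\|^2+\frac\lambda{p+1}\int_\Omega|w_k|^{p+1}\Big)+\rho_k\|\nabla\partial_tw_k\|^2=(\tilde F_k-d_k(\cdot,w_k),\partial_tw_k).$$

On $[0,T_k)$ both $\int_\Omega|w_k|^{p+1}$ and $\|d_k(\cdot,w_k)\|$ are bounded independently of $k$. By Gronwall's lemma, so are the energy norm of $w_k$ and $\rho_k\int_0^{T_k}\|\nabla\partial_tw_k\|^2dt$. Thus $w_k$ exists on $[0,T_k]$, and either $T_k=T$ or $\|w_k(T_k)\|_{L^q}=K_1$.

Set $\tilde w_k(t)=w_k(\min(t,T_k))$. By the Arzelà–Ascoli theorem we may assume that $T_k\to T_*$ and $\tilde w_k\to\tilde w$ in $C([0,T];L^q(\Omega))$. The damping term tends to zero in $L^2(0,T_k;H^{-1}(\Omega))$. By (3.5), $\tilde w$ is a weak solution of the limit problem on $(0,T_*)$ with bounded energy. Since $\Box\tilde w$ is square integrable there, $\tilde w$ is continuous in the energy norm [17, Chapter 3, Section 8]. Uniqueness gives $\tilde w=w$ on $[0,T_*]$.

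It follows that $w_k(T_k)\to w(T_*)$ in $L^q(\Omega)$, which forces $T_k=T$ for large $k$. Finally, $\partial_tw_k$ is bounded in $L^\infty(0,T;L^2)\cap H^1(0,T;H^{-1})$, and hence converges in $C([0,T];H^{-1})$. $\square$

## 4. Waves with small boundary values

We now realize $X_N$ by almost exact solutions of the linear wave equation. This section is valid in every dimension $n\ge2$.

### 4.1. Construction in free space

**Proposition 4.1.** *Let $\omega\in\mathbb R^n$ be a unit vector, and let $s(z)=(\omega\cdot x-r_0)/L$ with constants $r_0\in\mathbb R$ and $L>0$. Let $A\in C^\infty(\mathbb R^{1+n})$ be constant in the direction $(1,\omega)$. Fix $N$ and $\eta$. Then there are $v_k\in C^\infty(\mathbb R^{1+n})$ and linear maps $\Theta^k:\mathbb R^{1+n}\to\mathbb R^{\mathcal T}$ such that, for every compact set $E$, as $k\to\infty$:*

1. *$\Box v_k\to0$ and $v_k-AX_N^\eta(s,\Theta^k)\to0$ uniformly on $E$;*
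2. *the distance of the points of $E\cap\operatorname{supp}v_k$ from $\operatorname{supp}A$ tends to zero uniformly;*
3. *$\Psi(\cdot,\Theta^k)\rightharpoonup\mathbb E\Psi(\cdot,\theta)$ weakly-$*$ in $L^\infty(E)$ for every $\Psi\in C(E\times\mathbb T^{\mathcal T})$.*

*Proof.* Choose a unit vector $\omega'\perp\omega$, and numbers $\bar\mu_\nu\in[1,2]$, $\nu\in\mathcal T$, that are linearly independent over $\mathbb Q$. Define frequencies and angles by

$$\mu_\nu=\bar\mu_\nu k^{5^{|\nu|}},\qquad\delta_\nu=\Big(\frac2{L\mu_\nu}\Big)^{1/2},\qquad\gamma_\emptyset=0,\quad\gamma_{\nu0}=\gamma_\nu,\quad\gamma_{\nu1}=\gamma_\nu+\delta_\nu.$$

The directions and the components of $\Theta^k$ are

$$\omega_\nu=\omega\cos\gamma_\nu+\omega'\sin\gamma_\nu,\qquad\Theta_\nu(z)=\mu_\nu(t-\omega_\nu\cdot x).$$

For integers $l_\nu$, not all zero, the time frequency $\sum l_\nu\mu_\nu$ of $\sum l_\nu\Theta_\nu$ is a nonconstant polynomial in $k$. The Riemann–Lebesgue lemma and approximation by trigonometric polynomials in $\theta$ give assertion 3.

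The projection onto the hyperplane $\{s=0\}$ along $(1,\omega_\nu)$ is

$$\pi_\nu z=z-\frac{Ls(z)}{\cos\gamma_\nu}(1,\omega_\nu).$$

For $i<|\nu|$ we have $\gamma_\nu-\gamma_{\nu|i}=(\nu_{i+1}+o(1))\delta_{\nu|i}$, and $\gamma_\nu\to0$. Hence, uniformly on $E$,

$$\Theta_{\nu|i}(\pi_\nu z)=\Theta_{\nu|i}(z)-\mu_{\nu|i}L\,\frac{1-\cos(\gamma_\nu-\gamma_{\nu|i})}{\cos\gamma_\nu}\,s(z)=\Theta_{\nu|i}(z)-\nu_{i+1}s(z)+o(1).\tag{4.1}$$

By its definition, the model can be written as

$$X_N^\eta=\sum_\nu\Phi_\nu(\vartheta_0^\nu,\dots,\vartheta^\nu_{|\nu|-1})\,h_\nu(\theta_\nu),$$

where all factors are smooth and periodic and each $h_\nu$ has mean zero. Let $\tilde h_\nu$ be a periodic primitive of $h_\nu$. Set

$$A_\nu=\big[A\,\Phi_\nu(\Theta_{\nu|0},\dots,\Theta_{\nu|(|\nu|-1)})\big]\circ\pi_\nu,$$

$$v_k=\sum_{\nu}\Big(A_\nu h_\nu(\Theta_\nu)-\frac{t\,\Box A_\nu}{2\mu_\nu}\,\tilde h_\nu(\Theta_\nu)\Big).$$

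For smooth functions $a$ and $\phi$ we have

$$\Box\big(a\,\phi(\Theta_\nu)\big)=(\Box a)\,\phi(\Theta_\nu)+2\mu_\nu\,(a_t+\omega_\nu\cdot\nabla a)\,\phi'(\Theta_\nu).$$

Both $A_\nu$ and $\Box A_\nu$ are constant in the direction $(1,\omega_\nu)$. Therefore

$$\Box v_k=-\sum_\nu\frac{\Box(t\,\Box A_\nu)}{2\mu_\nu}\,\tilde h_\nu(\Theta_\nu).$$

On $E$, the derivatives of $A_\nu$ up to order four are $O(\mu_\nu^{4/5})$. Thus $\Box v_k$ and the second terms in $v_k$ tend to zero uniformly. Finally, $\pi_\nu\to\pi_\emptyset$ locally uniformly and $A\circ\pi_\emptyset=A$. This gives assertion 2 and, together with (4.1), the remaining part of assertion 1. $\square$

### 4.2. Construction in the domain

A *bundle* consists of a unit vector $\omega$, an open ball $B\subset\omega^\perp$, continuous functions $r_0<r_1$ on $\overline B$, and a number $\delta>0$, such that for all $\zeta\in\overline B$

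- $\zeta+r\omega\in\Omega$ if $r_0(\zeta)<r<r_1(\zeta)$;
- $\zeta+r\omega\notin\overline\Omega$ if $r_0(\zeta)-\delta\le r<r_0(\zeta)$ or $r_1(\zeta)<r\le r_1(\zeta)+\delta$.

We put $\Omega_B=\{\zeta+r\omega:\zeta\in B,\ r_0(\zeta)<r<r_1(\zeta)\}$ and $L=r_1-r_0$. On $\mathbb R\times\Omega_B$ we use the coordinates

$$\zeta,\qquad\tau=t-(r-r_0(\zeta)),\qquad s=\frac{r-r_0(\zeta)}{L(\zeta)}.$$

Thus $\tau$ is the time at which the light ray through $(t,x)$ entered $\Omega$. A function $A\in C_c(B\times(0,\infty))$ is identified with the function on $Q$ that equals $A(\zeta,\tau)$ for $x\in\Omega_B$ and vanishes elsewhere.

**Lemma 4.2.** *For every unit vector $\omega$, almost every point of $\Omega$ lies in $\Omega_B$ for some bundle with direction $\omega$.*

*Proof.* If $\Omega$ is convex, this holds for every point, since the end points of the chords are given by a convex and a concave function on the projection of $\Omega$. If $\partial\Omega$ is of class $C^2$, apply Sard's theorem to the projection $\partial\Omega\to\omega^\perp$. Almost every line with direction $\omega$ meets $\partial\Omega$ only transversally. The implicit function theorem then provides a bundle around each chord of such a line. $\square$

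**Proposition 4.3.** *Let a bundle, $A\in C_c(B\times(0,\infty))$, $v\in V$ and $N\ge3$ be given. There is a sequence $v_k\in V$, bounded in $L^\infty(Q)$, such that $\|\Box v_k\|_{L^\infty(Q)}\to0$,*

$$\|v_k\|_{L^\infty(\Sigma)}\le(1+\|A\|_\infty)\,\varepsilon_N,\tag{4.2}$$

*and, for every $\xi\in\mathbb R$,*

$$f(v+v_k+\xi)\rightharpoonup\mathbb Ef\big(v+AX_N(s,\cdot)+\xi\big)\quad\text{weakly-}*\text{ in }L^\infty(Q).\tag{4.3}$$

*Proof.* Fix $\eta$ as in Theorem 2.1(a). Regard $A$ as a continuous, compactly supported function of $(\zeta,t-r)$. Mollify it and multiply by cutoff functions supported in the cells of a fine partition of $B$. This gives finitely many disjoint open sets $B_i\subset B$ and smooth functions $A_i(\zeta,t-r)$ with the following properties:

- $|A_i|\le\|A\|_\infty$, and $A_i$ has compact support in $\{\zeta\in B_i,\ \tau>0\}$;
- $\|A-\sum_iA_i\|_{L^1((0,T)\times\Omega_B)}\le\eta$;
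- $|s_i-s|\le\eta$ for $\zeta\in B_i$ and $r_0\le r\le r_1$, where $s_i=(r-r_0(\zeta_i))/L(\zeta_i)$ with a fixed $\zeta_i\in B_i$.

Apply Proposition 4.1 to each pair $(A_i,s_i)$. Let $v_k^\eta$ be the sum of the resulting functions on the part of $\overline Q$ where $\zeta\in B$ and $r_0\le r\le r_1$, and let it be zero on the rest of $\overline Q$.

For large $k$ the summands have disjoint supports in this part. These supports lie over a compact subset of $B$, and $t\ge\tau$ is bounded away from zero on them. By the definition of a bundle, the extension by zero can be produced by a smooth cutoff function that varies, on the rays concerned, only outside $\overline\Omega$. Hence $v_k^\eta\in V$ and $\Box v_k^\eta\to0$ uniformly on $Q$.

On $\Sigma\cap\operatorname{supp}v_k^\eta$ we have $s\in\{0,1\}$, and so $\operatorname{dist}(s_i,\mathbb Z)\le\eta$ for the relevant $i$. Theorem 2.1(a) gives (4.2) for large $k$.

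On the part of $(0,T)\times\Omega_B$ over $B_i$, Proposition 4.1 shows that $f(v+v_k^\eta+\xi)$ converges weakly-$*$ to $\mathbb Ef(v+A_iX_N^\eta(s_i,\cdot)+\xi)$. Outside these parts it equals $f(v+\xi)$. By (2.2) and bounded convergence, these limits tend in $L^1(Q)$ to the right-hand side of (4.3) as $\eta\to0$.

For large $k$, the functions $v_k^\eta$ are bounded independently of $\eta$. It is therefore enough to verify (4.3) for rational $\xi$ and countably many test functions. A diagonal sequence has all the required properties. $\square$

## 5. Boundary control as distributed control

### 5.1. The main theorem

**Theorem 5.1.** *Assume (1.3), and let $g\in L^2(Q)$ vanish outside $D$. Suppose that (1.2) with right-hand side $F+g$ and control $u\in U$ has a state $y$. Then for every $\varepsilon>0$ there is $\tilde u\in U$ such that (1.2) with right-hand side $F$ and control $\tilde u$ has a state $\tilde y$, and*

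$$\|\tilde u-u\|_{L^\infty(\Sigma)}+\|\tilde y-y\|_Y\le\varepsilon.$$

Let $\mathcal G$ be the set of all $g\in L^2(Q)$ for which this conclusion holds for every choice of $F$, $y_0$, $y_1$ and $u$ such that $y$ exists. The next three lemmas produce enough elements of $\mathcal G$.

**Lemma 5.2.** *The set $\mathcal G$ is closed under addition and closed in $L^2(Q)$.*

*Proof.* For a sum, remove the two summands from the right-hand side one after the other. Next let $g_k\in\mathcal G$ converge to $g$, and let $y$ be a state for $F+g$. By Lemma 3.2, the states for $F+g_k$ with the same control exist for large $k$ and converge to $y$ in $Y$. It remains to remove $g_k$. $\square$

**Lemma 5.3.** *For every bundle, every $A_0\in C_c(B\times(0,\infty))$ and every $G$ as in (2.3), the function $g=A_0G(s)$ belongs to $\mathcal G$.*

*Proof.* Define $A\in C_c(B\times(0,\infty))$ by $|A|^{p-1}A=-A_0$. Let $y=v+w$ be a state for $F+g$. Then $w$ solves (3.2) with $\rho=0$, $\tilde F=F-\Box v$ and

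$$d(\cdot,\xi)=f(v+\xi)-f(\xi)-g.$$

Consider the averaged nonlinearities

$$d_N(\cdot,\xi)=\mathbb Ef\big(v+AX_N(s,\cdot)+\xi\big)-f(\xi).$$

By Theorem 2.1(c), $\mathbb Ef(AX_N)=-A_0\,\mathbb Ef(X_N)$ converges boundedly and pointwise to $-g$. We also have

$$|f(a+a')-f(a)-f(a')|\le C\big(|a|^{p-1}|a'|+|a||a'|^{p-1}\big).$$

Together with Theorem 2.1(b), this shows that $d_N(\cdot,\xi)\to d(\cdot,\xi)$ boundedly and pointwise for each $\xi$.

Inequality (3.3) involves only moments of $X_N$ of order at most $p-1$. Hence $d$ and all $d_N$ lie in one class $\mathcal N_K$, with $K$ independent of $N$. By Lemma 3.2, the solutions $w_N$ of (3.2) with $d_N$ in place of $d$ exist for large $N$, and $w_N\to w$ in $Y$.

Fix such an $N$ and take $v_k$ from Proposition 4.3. Apply Lemma 3.2 a second time, now with $K$ depending on $N$, to the nonlinearities $f(v+v_k+\xi)-f(\xi)$ and the right-hand sides $F-\Box v-\Box v_k$. We obtain solutions $w_{N,k}$ with $w_{N,k}\to w_N$ in $Y$.

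The function $\tilde y_k=v+v_k+w_{N,k}$ solves (1.2) exactly, with right-hand side $F$ and control $\tilde u_k=u+v_k|_\Sigma$. By (3.1) and (4.2),

$$\limsup_{k\to\infty}\big(\|\tilde u_k-u\|_{L^\infty(\Sigma)}+\|\tilde y_k-y\|_Y\big)\le C\varepsilon_N+\|w_N-w\|_Y,$$

with $C$ independent of $N$. The right-hand side tends to zero as $N\to\infty$. $\square$

The force in Lemma 5.3 has two parts, one on each half of the ray. We cancel the second part by waves running in the opposite direction. For a bundle, let

$$\mathcal O=\{(t,x)\in\mathbb R\times\Omega_B:\ \tau>0,\ 0<s<\tfrac12\}.$$

**Lemma 5.4.** *The restriction to $Q$ of every $\varphi\in C_c(\mathcal O)$ belongs to $\mathcal G$.*

*Proof.* Define $\Lambda\varphi$, supported in $\{\frac12<s<1\}$, by

$$(\Lambda\varphi)(\zeta,\tau,s+\tfrac12)=\Big(\frac{1/2-s}{s}\Big)^{(p-3)/2}\varphi(\zeta,\tau,s),\qquad0<s<\tfrac12.$$

If $\varphi=cA_0(\zeta,\tau)s^{(p-3)/2}b(s)$, then $\varphi-\Lambda\varphi=A_0G(s)\in\mathcal G$. Every element of $C_c(\mathcal O)$ is a uniform limit of finite sums of such products, with supports in a fixed compact subset of $\mathcal O$. By Lemma 5.2, $\varphi-\Lambda\varphi\in\mathcal G$ for all $\varphi\in C_c(\mathcal O)$.

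Consider the reversed bundle, which has the same chords and direction $-\omega$. In its coordinates the point $(\zeta,\tau,s+\frac12)$ has

$$s'=\tfrac12-s\in(0,\tfrac12),\qquad\tau'=\tau+2sL(\zeta)>0.$$

Thus $\Lambda\varphi\in C_c(\mathcal O')$, where $\mathcal O'$ belongs to the reversed bundle.

Using the two bundles alternately, we obtain $\varphi_0=\varphi,\varphi_1,\varphi_2,\dots$ with $\varphi_j-\varphi_{j+1}\in\mathcal G$. Each step moves the support forward in time by at least $\frac12\min_{\overline B}L$. Hence $\varphi_j=0$ on $Q$ for large $j$, and the telescoping sum gives $\varphi\in\mathcal G$. $\square$

*Proof of Theorem 5.1.* Fix a countable dense set of directions. By Lemma 4.2 and Fubini's theorem, almost every $x\in\Omega$ lies in a bundle for each of these directions and is not the midpoint of the corresponding chord.

Take such an $x$, and let $t>\operatorname{dist}(x,\partial\Omega)$. The set of $x'\notin\overline\Omega$ with $|x-x'|<t$ is open and nonempty. So for one of our directions, the nearer end of the chord through $x$ is at distance less than $t$ from $x$. If we orient the bundle so that the ray enters at this end, then $(t,x)\in\mathcal O$.

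The union of all the sets $\mathcal O\cap Q$ is therefore an open subset of $D$ of full measure. By Lemmas 5.2 and 5.4 and a partition of unity, $\mathcal G$ contains all continuous functions with compact support in this union. They are dense in $L^2(D)$, and $\mathcal G$ is closed. $\square$

### 5.2. Tracking

**Corollary 5.5.** *Assume (1.3), let $u\in U$ have a state $y$, and let $\varepsilon>0$. Denote by $\mathcal S$ the set of states for controls $\tilde u\in U$ with $\|\tilde u-u\|_{L^\infty(\Sigma)}\le\varepsilon$.*

*(a) In each of the spaces $L^2(Q)$ and $C([0,T];L^2(\Omega))$, the closure of $\mathcal S$ consists exactly of the functions that equal $y$ almost everywhere outside $D$.*

*(b) If $T>r_\Omega:=\max_{x\in\overline\Omega}\operatorname{dist}(x,\partial\Omega)$, then $\{(\tilde y(T),\tilde y_t(T)):\tilde y\in\mathcal S\}$ is dense in $L^2(\Omega)\times H^{-1}(\Omega)$.*

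*Proof.* Let $\varphi$ be smooth with compact support in $D$; the support may meet $\{t=T\}$. Then $y+\varphi$ is a state for the right-hand side $F+g$, where

$$g=\Box\varphi+f(y+\varphi)-f(y)\in L^2(Q)$$

vanishes outside $D$. By Theorem 5.1, $y+\varphi$ lies in the closure of $\mathcal S$ in $Y$.

Such functions $\varphi$ are dense in $L^2(D)$. They also approximate, uniformly in time, every element of $C([0,T];L^2(\Omega))$ that vanishes outside $D$. Indeed, such an element vanishes at $t=0$. Extend it by zero to $t<0$, delay it slightly in time, multiply by a cutoff function in $C_c^\infty(\Omega)$, and mollify. The reverse inclusion in (a) follows from (3.4).

For (b), note that $(\varphi(T),\varphi_t(T))$ can be any pair in $C_c^\infty(\Omega)^2$. $\square$

**Remark 5.6.** For the linear equation the density in (b) fails whenever $T<2r_\Omega$, even with unbounded controls. A wave whose data at time $T/2$ are supported close to the center of a largest inscribed ball does not reach $\Sigma$, so its pairing with the final state does not depend on the control.

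### 5.3. Necessity of the conditions $p>2$ and $n\ge2$

**Proposition 5.7.** *(a) Let $1\le p\le2$ and $n\ge1$. Every $L^2(Q)$ limit of distributional solutions of $\Box y+f(y)=F$ is again a solution. Thus the conclusion of Theorem 5.1 fails for every $g\ne0$.*

*(b) Let $n=1$ and $p\ge1$, and suppose that the state $y^0$ for $u=0$ exists. Then $\|y-y^0\|_{L^\infty(Q)}\le C\|u\|_{L^\infty(\Sigma)}$ for all states $y$ whose control is sufficiently small in $L^\infty(\Sigma)$.*

*Proof.* Part (a) holds because $f:L^2(Q)\to L^1(Q)$ is continuous. In (b), all states are continuous on $\overline Q$. D'Alembert's formula with finitely many reflections gives

$$\|(y-y^0)(t)\|_{L^\infty(\Omega)}\le C\|u\|_{L^\infty(\Sigma)}+C\int_0^t\|(f(y)-f(y^0))(t')\|_{L^\infty(\Omega)}\,dt'.$$

Gronwall's lemma yields the estimate as long as $|y-y^0|\le1$. For small $u$, it therefore holds on all of $[0,T]$. $\square$

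## 6. Optimal control problems

We return to (1.1). Throughout this section we assume (1.3) and that the state $y^0$ for $u=0$ exists.

### 6.1. The undamped equation

Let $\mathcal A$ be the set of pairs $(y,u)$ such that $u\in U$, $u_a\le u\le u_b$, and $y$ is the state for $u$. Define

$$y^*=\begin{cases}y_d&\text{in }D,\\y^0&\text{in }Q\setminus D,\end{cases}\qquad J^*=\frac12\|y^0-y_d\|^2_{L^2(Q\setminus D)}.$$

**Theorem 6.1.** *We have $\inf_{\mathcal A}J=J^*$, and every minimizing sequence converges to $(y^*,0)$ in $L^2(Q)\times L^2(\Sigma)$. Unless $y_d=y^0$ almost everywhere in $D$, the functional $J$ has no minimizer on $\mathcal A$, and no local minimizer with respect to the norm of $L^2(Q)\times L^\infty(\Sigma)$.*

*Proof.* If $y=y^0$ outside $D$, then

$$J(y,u)=J^*+\frac12\|y-y^*\|_{L^2(Q)}^2+\frac\alpha2\|u\|^2_{L^2(\Sigma)}.\tag{6.1}$$

By (3.4) this applies to all pairs in $\mathcal A$. By Corollary 5.5, $(y^*,0)$ lies in the closure of $\mathcal A$ in $L^2(Q)\times L^\infty(\Sigma)$. The first two assertions follow.

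Now suppose $y^*\ne y^0$, and let $(y,u)\in\mathcal A$. Then $J(y,u)>J^*$, by (6.1) and uniqueness of the state for $u=0$. For small $\delta>0$ the control $(1-\delta)u$ has a state, by Lemma 3.2, and it stays a positive distance from both bounds. By Corollary 5.5, the pair

$$\big((1-\delta)y+\delta y^*,\ (1-\delta)u\big)$$

lies in the closure of $\mathcal A$. By (6.1), its cost is $J^*+(1-\delta)^2(J(y,u)-J^*)$, which is less than $J(y,u)$. Since $\delta$ can be taken arbitrarily small, $(y,u)$ is not a local minimizer. $\square$

The failure of existence is not caused by the restriction to smooth controls.

**Corollary 6.2.** *Let $\tilde{\mathcal A}\subset L^p(Q)\times L^2(\Sigma)$ be any set that contains $\mathcal A$ and whose first components solve $\Box y+f(y)=F$ in the sense of distributions. Suppose that $y_d=y^0$ outside $D$, and that $y_d$ is not such a solution. Then $\inf_{\tilde{\mathcal A}}J=0$, and the infimum is not attained. This applies in particular if $F=0$, $y_0=y_1=0$, and $y_d\neq0$ is smooth with compact support in $D$.*

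*Proof.* Here $J^*=0$, and $J(y,u)=0$ forces $y=y_d$. In the example $y^0=0$, and $y_d$ is not a solution because states are unique. $\square$

### 6.2. The strongly damped equation

For $\rho>0$ let $\mathcal A_\rho\subset L^2(Q)\times L^2(\Sigma)$ be any set containing all pairs $(y,u)$ with the following properties: $u\in U$, $u_a\le u\le u_b$, and $y\in V+W$ solves (1.4) with the initial and boundary conditions of (1.2). Thus any notion of weak solution that includes these pairs is allowed.

**Theorem 6.3.** *Let $y_d=y^0$ outside $D$, and let $(y_\rho,u_\rho)\in\mathcal A_\rho$ satisfy $J(y_\rho,u_\rho)\le\inf_{\mathcal A_\rho}J+o(1)$ as $\rho\to0$. Then*

$$u_\rho\to0\ \text{ in }L^2(\Sigma),\qquad y_\rho\to y_d\ \text{ in }L^2(Q).$$

*Unless $y_d=y^0$, the limit of the states is not the state of the limit of the controls.*

*Proof.* Let $(y,u)\in\mathcal A$ with $y=v+w$. Apply Lemma 3.2 with the right-hand sides $F-\Box v+\rho\Delta v_t$. For small $\rho$, equation (1.4) with the control $u$ has a solution in $V+W$, and these solutions converge to $y$ in $Y$. Hence

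$$\limsup_{\rho\to0}\ \inf_{\mathcal A_\rho}J\le J(y,u).$$

Taking the infimum over $\mathcal A$ and using Theorem 6.1, we obtain $J(y_\rho,u_\rho)\to0$. $\square$

**Remark 6.4.** The proof uses only that the approximate states converge for each fixed smooth control. It therefore applies to any discretization with this property in which the controls are left undiscretized.

**Remark 6.5.** The results are qualitative. The frequencies in Section 4 grow very rapidly with $N$, and no bound on the derivatives of the controls is claimed. The control also absorbs each wave where it leaves $\Omega$, so the proof does not cover control from a part of the boundary. The upper bounds on $n$ and $p$ in (1.3) enter only through the energy method of Section 3.
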